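\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Multistable, periodic, and chaotic scale drift in\\ undercomplete linear autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After an undercomplete linear autoencoder has learned PCA, stochastic gradient descent (SGD) keeps enlarging its decoder. For Gaussian data, previous work predicts that the ratios between the decoder's scales tend to constants fixed by the data. We show that for other data they need not. For bounded data with a spectral gap and nondegenerate second and fourth moments, we derive a closed flow for the normalized decoder Gram matrix. We prove that SGD with stepsize $\eta$, started at a sufficiently decoder-heavy PCA solution, follows this flow with high probability for order $\eta^{-4}$ steps. We then prove that the flow is universal. For a suitable finite dataset and latent dimension, any smooth flow on a closed manifold appears on one of its attractors, up to an arbitrarily small $C^1$ perturbation and a slowing of time. Two latent units allow arbitrarily many stable scale ratios, three allow stable log-periodic oscillations, and sufficiently many allow chaos. The datasets are specially constructed and ill-conditioned. The dynamics take place below the edge of stability, with the loss near its global minimum.
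\end{abstract}

\noindent\textbf{Keywords:} stochastic gradient descent, parameter symmetries, dynamical systems

\section{Introduction}

When SGD drifts along a scale symmetry, does it at least settle on a direction? The motion of SGD near a manifold of minima has been described through limiting diffusions \citep{katzenberger,lwa}, implicit regularizers \citep{damian}, and the balancing of gradient noise \citep{ziyin}. \citet{pz} found that undercomplete linear autoencoders admit no such balance on their solution manifold. The decoder grows until the iteration becomes unstable, and in the case they solve, its scales grow in asymptotically fixed proportions. We ask whether these proportions always converge, and whether the data determine their limit. Both answers are negative. Although each scale increases steadily, the proportions can imitate any smooth flow on a closed manifold, given suitable data and enough latent units.

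\section{Decoder growth defines a shape}

We study the model $x\mapsto WUx$, with $W\in\R^{d\times k}$, $U\in\R^{k\times d}$ and $k<d$. It is trained on $L=\frac12\E\|WUx-x\|^2$ by SGD with stepsize $\eta$, using $B$ fresh independent samples per step. Throughout, the data are bounded and centered, with covariance $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$, where $\lambda_1\ge\dots\ge\lambda_d>0$ and $\lambda_k>\lambda_{k+1}$. Put $P=(I_k\ \ 0)$, $x_\parallel=Px$, and $\Lambda=P\Sigma P^\top$. The minimum $L_*$ is attained on the PCA manifold $(W,U)=(P^\top A,A^{-1}P)$, $A\in\mathrm{GL}(k)$ \citep{baldi}.

Each residual direction $j>k$ has a gap matrix and a fourth-moment matrix,
\begin{equation}
\Gamma_j=\Lambda-\lambda_jI_k,\qquad C_j=\E[x_j^2\,x_\parallel x_\parallel^\top].
\end{equation}
We assume that $C=\sum_{j>k}C_j$ is positive definite.

The \emph{scales} are the eigenvalues of $AA^\top$. In the solution of \citet{pz} they grow as $\sqrt{2c_a\tau}$, where $\tau=\eta^2t/B$ and the $c_a$ are the eigenvalues of $C$. To remove this common growth, we choose a reference scale $s_0\ge1$ and define
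\begin{equation}
s_t=\sqrt{s_0^2+2\eta^2t/B},\qquad M_t=\frac{1}{s_t}PW_tW_t^\top P^\top .
\end{equation}
We call $M_t$ the \emph{shape} of the decoder. Rotations of the latent space leave it unchanged.

\section{Effective shape dynamics}

For $M\succ0$, let $\Theta_j(M)$ be the unique symmetric solution of
\begin{equation}\label{eq:theta}
M\Theta_j\Gamma_j+\Gamma_j\Theta_jM=C_j .
\end{equation}
Up to a scalar, $\Theta_j$ is the stationary covariance of the linearized tilt of the learned subspace towards direction $j$. The \emph{shape flow} $\varphi_u$ is generated by
\begin{equation}\label{eq:flow}
M'=\cF(M)-M,\qquad \cF(M)=\sum_{j>k}(\Theta_j\Gamma_j+\Gamma_j\Theta_j),
\end{equation}
where a prime denotes a derivative in the logarithmic time $u=\log s_t$. We prove the following in App.~\ref{app:sgd}.

\begin{theorem}\label{thm:sgd}
Fix the data, $B$, and $0<m_-<m_+$ with $m_-^2I\prec C\prec m_+^2I$. There are constants $c,K>0$ with the following property. Let $\eta>0$ and $s_0\ge1$, and start SGD on the PCA manifold with $m_-I\preceq M_0\preceq m_+I$. With probability at least $1-Ks_0^{-1/2}$, for all $t\le t'$ with $s_{t'}\le\min(2s_t,c/\eta)$, we have $\frac12m_-I\preceq M_t\preceq2m_+I$ and
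\begin{equation}\label{eq:track}
L(W_t,U_t)-L_*\le Ks_t^{-1/2},\qquad
\big\|M_{t'}-\varphi_{\log(s_{t'}/s_t)}(M_t)\big\|\le Ks_t^{-1/2}.
\end{equation}
\end{theorem}

For fixed $s_0$ this covers order $\eta^{-4}$ steps, whereas the usual small-stepsize limit covers order $\eta^{-2}$ \citep{katzenberger,lwa,pz}. At the end of this period the scales are of order $1/\eta$, as at the edge of stability. The flow has then run for a time $\log(c/(\eta s_0))$, which diverges as $\eta\downarrow0$.

If $v$ is a unit eigenvector of $M$ with eigenvalue $m$, then \eqref{eq:theta} gives
\begin{equation}\label{eq:eig}
v^\top\cF(M)v=v^\top Cv/m .
\end{equation}
Thus every unnormalized scale $e^um$ increases along the flow. When $M$ and all the $C_j$ are diagonal, so is $\cF(M)$, and \eqref{eq:eig} recovers the $\sqrt{2c_a\tau}$ law. This includes Gaussian data with a diagonal initial shape.

In general, \eqref{eq:flow} differs from the large-scale form of the matrix equation of \citet{pz}, which involves only the sum $C$. Their derivation holds $A$ symmetric at all times, and so omits a rotation of the latent frame that can be of the same order as the scale drift. The two equations agree on \eqref{eq:eig}, but not on the motion of the eigenvectors. That motion depends on the individual pairs $(\lambda_j,C_j)$, and it feeds back into the growth rates through \eqref{eq:eig}.

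\section{Residual directions can program the scales}

Residual directions are discarded at the optimum, but each one adds a term to \eqref{eq:flow}. We use these terms to approximate vector fields on $\R^n$ of the form
\begin{equation}\label{eq:class}
F_a(z)=\alpha_a(z_a)+\sum_{b\ne a}\beta_{ab}(z_a)\,z_b,\qquad a=1,\dots,n,
\end{equation}
where $\alpha_a,\beta_{ab}:\R\to\R$ are arbitrary smooth functions. The class contains every smooth scalar equation, the van der Pol and R\"ossler equations, and all Lotka--Volterra systems. A \emph{finite dataset} will mean the uniform distribution on a finite list of points, satisfying our standing assumptions.

\begin{theorem}\label{thm:program}
Let $F$ have the form \eqref{eq:class}, let $\mathbb B\subset\R^n$ be a closed ball, and let $\delta_0>0$. Take $k=n+1$. There are a finite dataset in some dimension $d$, a constant $\nu>0$, and $C^1$ coordinates $(z,\xi)\in\mathbb B\times\{\|\xi\|\le\frac12\}$ on a full-dimensional region of shapes, such that:
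\begin{enumerate}
\item[(a)] In this region the shape flow satisfies $(\|\xi\|^2)'\le-2\|\xi\|^2$.
\item[(b)] On $\{\xi=0\}$ it is given by $z'=\nu\hat F(z)$, where $\|\hat F-F\|_{C^1(\mathbb B)}<\delta_0$.
\item[(c)] On $\{\xi=0\}$, each $z_a$ is within $\delta_0$ of a fixed affine function of the $a$-th smallest eigenvalue of $M$.
\end{enumerate}
\end{theorem}

By (c), the prescribed dynamics are visible in the normalized scales themselves. The construction makes one scale much larger than the others, so that their growth rates are sensitive to a small tilt of the top eigenvector. Each residual direction with variance just below $\lambda_k$ drives that tilt through a resolvent of the small block of $M$. Sums of resolvents approximate arbitrary functions (App.~\ref{app:reduced}), and a suitable choice produces \eqref{eq:class} on a slow manifold (App.~\ref{app:program}).

\section{Multistability, cycles, and chaos}

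Additional latent units remove the restriction \eqref{eq:class}. By an \emph{attractor} we mean an asymptotically stable compact invariant set. The next two results are proved in App.~\ref{app:program}.

\begin{theorem}\label{thm:universal}
Let $F$ be a smooth vector field on a compact manifold $\cN$ without boundary. Every $C^1$ neighborhood of $F$ contains a field $\hat F$ with the following property. For some $k$, some finite dataset and some $\nu>0$, a $C^1$ embedding maps $\cN$ onto an attractor of the shape flow and conjugates the flow of $\nu\hat F$ to the shape flow on that attractor.
\end{theorem}

\begin{corollary}\label{cor}
Each of the following occurs in the shape flow of some finite dataset.
\begin{enumerate}
\item[(i)] For $k=2$: any prescribed number of stable equilibria, whose scale ratios differ pairwise by at least any prescribed factor.
\item[(ii)] For $k=3$: a stable periodic orbit along which the scale ratios are not constant.
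\item[(iii)] For some $k$: an attractor carrying a transitive Anosov flow.
\end{enumerate}
Let $\mathcal U$ be a neighborhood of any one of these attractors. If $M_0$ is close enough to the attractor and $s_0$ is large enough, both independently of $\eta$, then on the event of Theorem~\ref{thm:sgd} we have $M_t\in\mathcal U$ whenever $s_t\le c/\eta$.
\end{corollary}

In case (i), SGD remembers its initial shape even after the decoder has grown by an arbitrarily large factor. In case (ii), by \eqref{eq:track}, it travels around the cycle, and the number of turns diverges as $\eta\downarrow0$.

\section{Discussion}

The geometry of the PCA manifold fixes the sign of scale drift, but leaves its anisotropy almost unconstrained. In particular, the shape is not in general selected by a regularizer: in case (ii), no function of $M$ decreases strictly along all nonconstant orbits.

The closest earlier example that we know is the motor of \citet{lwa}, adapted from \citet{damian}. There, a designed loss and noise covariance drive the parameters around a circle of minima. \citet{chaudhari} and \citet{li} study circulating currents in the steady state of SGD, and \citet{pash} shows that residual directions drive rotational diffusion of the latent code. Chaos is also known in gradient descent at large stepsizes \citep{kong}. Here the loss is the ordinary reconstruction loss, the noise comes from ordinary minibatches, and the chaos persists in the small-stepsize limit.

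Realizing prescribed vector fields on invariant manifolds is an established route to complicated dynamics \citep{polacik,vakulenko}, and \citet{andrade} prove a universality theorem for learning in games. Our passage from Theorem~\ref{thm:program} to Theorem~\ref{thm:universal} adapts the recurrent-network embedding of \citet{funahashi}.

Our results are existence statements. The datasets have small spectral gaps and ill-conditioned $C$, and we do not bound $d$. The oscillations we construct are small and slow in $\log t$, so observing them would require extremely small stepsizes. Whether these attractors are reached from a balanced initialization, and whether natural data show multistability, remain open.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the effective shape dynamics}\label{app:sgd}

This appendix proves Theorem~\ref{thm:sgd}. Norms are Frobenius norms, $\Delta$ is the one-step increment, and $\E_t$ conditions on the iterates up to time $t$. The constants $K,c_1>0$ and those implied by $O(\cdot)$ depend only on the data, $B$ and $m_\pm$, and $K$ may change between lines. We choose a small radius $\rho_0$, and then a small $c$. We may assume that $s_0$ is large, since otherwise enlarging $K$ makes the probability bound vacuous.

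\subsection{Basic properties of the flow}

The left side of \eqref{eq:theta} has inner product $2\|M^{1/2}\Theta_j\Gamma_j^{1/2}\|^2$ with $\Theta_j$, so it is an invertible linear function of $\Theta_j$. Hence $\cF$ is smooth and homogeneous of degree $-1$. Put
\[
\cK=\{m_-I\preceq M\preceq m_+I\},\qquad \cK'=\{\tfrac12m_-I\preceq M\preceq2m_+I\}.
\]
By \eqref{eq:eig}, the field \eqref{eq:flow} points strictly inward on the boundary of each set. For $u>0$, therefore, $\varphi_u$ maps each set into its interior. Taking the trace of \eqref{eq:theta} also gives
\begin{equation}\label{eq:trace}
(\tr M^2)'=2(\tr C-\tr M^2).
\end{equation}

\subsection{Coordinates near the PCA manifold}

Write $W=\binom AY$ with $A\in\R^{k\times k}$, and let $\Pi$ be the orthogonal projection onto the range of $W$. Define
\[
\theta=YA^{-1},\qquad E=WU-\Pi,\qquad \rho^2=\|\theta\|^2+\|E\|^2,\qquad \ell=L-L_* .
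\]
Denote the rows of $\theta$ by $\theta_j^\top$, $j>k$. Since $\Pi E=E$,
\[
\ell=\tfrac12\tr(E\Sigma E^\top)+\tfrac12\tr((I-\Pi)\Sigma)-L_*
=\tfrac12\tr(E\Sigma E^\top)+\tfrac12\sum_{j>k}\theta_j^\top\Gamma_j\theta_j+O(\|\theta\|^4).
\]
Thus $\ell\asymp\rho^2$ for $\rho\le2\rho_0$. Let $T$ be the first time at which $M_t\notin\cK'$, $\rho_t>\rho_0$, or $\eta s_t>c$.

Take $t<T$ and $\sigma\ge s_0$ with $\sigma\le s_t\le2\sigma$. Replace $(W,U)$ by $(W/\sqrt\sigma,\sqrt\sigma\,U)$, keeping the same letters. This does not change $\theta$, $E$ or $\ell$, and it makes $W$, $U$ and $A^{-1}$ bounded. With $\hat\Sigma$ the minibatch second-moment matrix, the update becomes
\begin{equation}\label{eq:update}
\Delta W=h(I-\Pi-E)\hat\Sigma U^\top,\qquad \Delta U=-gW^\top E\hat\Sigma,\qquad h=\eta/\sigma,\quad g=\eta\sigma .
\end{equation}
Here $g\le c$ and $h=g/\sigma^2\le\sigma^{-2}$. Expanding $\Pi$, and reading off the first $k$ rows of $WU=\Pi+E$, gives
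\[
\Pi=\begin{pmatrix}I&\theta^\top\\ \theta&0\end{pmatrix}+O(\rho^2),\qquad
U=A^{-1}(I\ \ \theta^\top)+O(\|E\|+\rho^2).
\]
Let $\Lambda_-=\diag(\lambda_{k+1},\dots,\lambda_d)$, and let $\hat\Sigma_{\perp\parallel}$ be the lower left block of $\hat\Sigma$. Then \eqref{eq:update} yields
\begin{gather}
\Delta A=O(h\rho),\qquad \Delta U=O(g\|E\|),\qquad \Delta Y=h\hat\Sigma_{\perp\parallel}A^{-\top}+O(h\rho),\label{eq:inc}\\
\E_t\Delta Y=-h(\theta\Lambda-\Lambda_-\theta)A^{-\top}+O(h\|E\|+h\rho^2).\label{eq:meanY}
\end{gather}
Also $\Delta\rho=O(h+g\rho)$. In particular $\rho_T\le2\rho_0$, and the expansions of $\ell$, $\Pi$ and $U$ remain valid at time $T$.

\subsection{Normal fluctuations stay small}

The columns of $E$ lie in the range of $W$, so $\|\nabla_UL\|=\|W^\top E\Sigma\|\asymp\|E\|$. By \eqref{eq:inc}, \eqref{eq:meanY} and the spectral gap, $\|\nabla_WL\|=O(\rho)$ and $\|\theta\|\le K(\|\nabla_WL\|+\|E\|)$. Since $h\le g$, it follows that
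\[
h\|\nabla_WL\|^2+g\|\nabla_UL\|^2\ge2c_1(h\ell+g\|E\|^2).
\]
The second-order Taylor remainder of $L$ over one step is $O(h^2+g^2\|E\|^2)$. For small $c$ we obtain
\begin{equation}\label{eq:descent}
\E_t\Delta\ell\le-c_1(h\ell+g\|E\|^2)+Kh^2,\qquad |\Delta\ell|\le K(h\rho+g\|E\|^2+h^2).
\end{equation}
The second bound gives $(\Delta\ell)^2\le K(h^2\ell+g^2\ell\|E\|^2+h^4)$. Insert both bounds in $\Delta(\ell^2)=2\ell\Delta\ell+(\Delta\ell)^2$, and apply Young's inequality to $h^2\ell$, to get
\begin{equation}\label{eq:square}
\E_t\Delta(\ell^2)\le-c_1h\ell^2+Kh^3 .
\end{equation}

First use \eqref{eq:square} with $\sigma=s_t$, so that $h=h_t:=\eta/s_t$. The numbers $a_t=\E[\ell_t^2;\,t\le T]$ satisfy $a_0=0$ and $a_{t+1}\le(1-c_1h_t)a_t+Kh_t^3$. Since $h_{t+1}^{-2}=h_t^{-2}+2/B$, we have $h_t^2-h_{t+1}^2\le2h_t^4$. For $h_t\le c_1/4$, induction gives $a_t\le(2K/c_1)h_t^2$.

Now fix $\sigma=2^is_0$, and let $t_0\le t<t_1$ be the window on which $\sigma\le s_t<2\sigma$. It has $O(h^{-2})$ steps. All sums over $t$ below run over the times $t<T$ in this window. Let $\ell^*$ be the maximum of $\ell_t$ over $t_0\le t\le\min(t_1,T)$, with $\ell^*=0$ if $T\le t_0$. Then
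\begin{equation}\label{eq:sums}
\E\sum_t\rho_t^m\le Kh^{m/2-2}\quad(m=1,2,3),\qquad
\E\sum_t\|E_t\|^2\le\frac Kg,\qquad
\mathbb P(\ell^*>y)\le\frac{Kh}{y^2}.
\end{equation}
The first bound follows from $a_t\le Kh^2$, and the second from summing \eqref{eq:descent}. For the third, \eqref{eq:square} shows that $\ell_{\min(t,T)}^2+Kh^3(t_1-t)$, restricted to $\{t_0<T\}$, is a nonnegative supermartingale with initial mean $O(h)$. The maximal inequality then applies.

\subsection{Averaging over one doubling of the scale}

We use a form of the perturbed test function method \citep{kushner}. Call a sequence \emph{negligible} if it is a finite sum of sequences of three types:
\begin{enumerate}
\item[(N1)] terms of size $O(h\rho\|E\|+h\rho^3+h^2\rho+\sigma^{-2}h\rho^2)$;
\item[(N2)] martingale differences of size $O(h\rho+h^2)$;
\item[(N3)] terms $\mathcal G(A_t)[\Delta b_t]$, where $b_t=O(\rho_t^2+\sigma^{-2}\rho_t)$ and $\mathcal G(A)$ is a linear map that is bounded and Lipschitz in $A$, uniformly in $\eta$ and $\sigma$.
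\end{enumerate}
We write $\simeq$ for equality up to a negligible sequence. Applying a map $\mathcal G(A_t)$ as in (N3) preserves each type.

\emph{The largest partial sum of a negligible sequence has expected norm $O(1/\sigma)$.} For (N1), Cauchy--Schwarz and \eqref{eq:sums} give $\E\sum_th\rho\|E\|\le K\sqrt{h/g}=K/\sigma$, and the other terms contribute $O(\sqrt h+\sigma^{-2})$. For (N2), the variances sum to $O(h)$, and Doob's inequality applies. For (N3), sum by parts. Since $\Delta A_t=O(h\rho_t)$ and $\rho_{t+1}=O(\rho_t+h)$, the resulting summands are of type (N1). The boundary terms are $O(\ell^*+\sigma^{-2})$, and integrating the tail bound in \eqref{eq:sums} gives $\E\ell^*\le K\sqrt h$.

We now compute the drift of $A$. The symmetry identity for gradients \citep{kunin}, which can be checked from \eqref{eq:update}, reads
\[
A^\top\Delta A+Y^\top\Delta Y=\sigma^{-2}\Delta U\,U^\top .
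\]
Write $UP^\top=A^{-1}+R$. Both $R$ and the remaining columns of $U$ are $O(\rho)$, while $\sigma^{-2}\Delta U=O(h\|E\|)$. Using $\Delta(A^{-1})=-A^{-1}\Delta A\,A^{-1}+O(h^2\rho^2)$, we find
\[
\mathcal T_A[\Delta A]=-Y^\top\Delta Y+\Delta(\sigma^{-2}R)A^{-\top}+O(h\rho\|E\|+h^2\rho^2),
\]
where $\mathcal T_A[X]=A^\top X+\sigma^{-2}A^{-1}XA^{-1}A^{-\top}$. For large $\sigma$, the map $\mathcal T_A^{-1}$ is uniformly Lipschitz in $A$, and $\mathcal T_A^{-1}[X]=A^{-\top}X+O(\sigma^{-2}\|X\|)$. The term involving $R$ is of type (N3). The centered part of $Y^\top\Delta Y$ is of type (N2), and its conditional mean is $O(h\rho^2)$. Therefore, by \eqref{eq:meanY},
\[
\Delta A\simeq-\theta^\top\E_t\Delta Y\simeq h\sum_{j>k}\theta_j\theta_j^\top\Gamma_jA^{-\top}.
\]
For $\hat M=AA^\top=(s_t/\sigma)M_t$, this gives
\begin{equation}\label{eq:dM}
\Delta\hat M\simeq h\sum_{j>k}(\theta_j\theta_j^\top\Gamma_j+\Gamma_j\theta_j\theta_j^\top).
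\end{equation}

It remains to average $\theta_j\theta_j^\top$. We have $\Delta\theta=\Delta Y\,A^{-1}+O(h\rho^2+h^2\rho)$, and hence
\[
\Delta\theta_j=h\hat M^{-1}P\hat\Sigma e_j+O(h\rho),\qquad
\E_t\Delta\theta_j=-h\hat M^{-1}\Gamma_j\theta_j+O(h\|E\|+h\rho^2+h^2\rho).
\]
The vector $P\hat\Sigma e_j$ has mean zero and covariance $C_j/B$. Consequently,
\[
\hat M\,\E_t[\Delta(\theta_j\theta_j^\top)]\,\hat M\simeq\frac{h^2}BC_j-h(\Gamma_j\theta_j\theta_j^\top\hat M+\hat M\theta_j\theta_j^\top\Gamma_j).
\]
The left side is negligible, because $\Delta(\theta_j\theta_j^\top)$ is of type (N3) and its centered part is of type (N2). Inverting the linear map in \eqref{eq:theta} gives $h\theta_j\theta_j^\top\simeq(h^2/B)\Theta_j(\hat M)$. Then \eqref{eq:dM} becomes
\begin{equation}\label{eq:euler}
\Delta\hat M\simeq\frac{h^2}B\cF(\hat M).
\end{equation}

\subsection{Joining the windows}

Call a window good if $\ell^*$ and all partial sums of the error in \eqref{eq:euler} have size at most $\sigma^{-1/2}$. By Markov's inequality and \eqref{eq:sums}, a window fails to be good with probability at most $K\sigma^{-1/2}$. Summing over $\sigma=2^is_0$, all windows are good with probability at least $1-Ks_0^{-1/2}$. We work on this event. The bound on $\ell^*$ rules out $\rho_T>\rho_0$.

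The variable $s_t^2/(2\sigma^2)$ advances by $h^2/B$ per step. By homogeneity, solutions of $d\hat M/d(s^2/2\sigma^2)=\cF(\hat M)$ are $s/\sigma$ times solutions of \eqref{eq:flow}. Equation \eqref{eq:euler} is a perturbed Euler scheme for this ODE over a bounded interval. The discrete Gr\"onwall inequality therefore gives
\[
\|M_{t'}-\varphi_{\log(s_{t'}/s_t)}(M_t)\|\le K\sigma^{-1/2},\qquad t_0\le t\le t'\le\min(t_1,T).
\]
If $M_{t_0}\in\cK$, then the shape stays within $K\sigma^{-1/2}$ of $\cK$ during the window, and so cannot leave $\cK'$. If the window is completed, the shape ends within $K\sigma^{-1/2}$ of $\bigcup_{1/2\le u\le1}\varphi_u(\cK)$. This is a compact subset of the interior of $\cK$, so $M_{t_1}\in\cK$ for large $s_0$. By induction, $T$ is the first time at which $\eta s_t>c$. Any interval with $s_{t'}\le2s_t$ meets at most two windows, and \eqref{eq:track} follows. \qed

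\section{A reduced model with one dominant scale}\label{app:reduced}

\subsection{Datasets with prescribed moments}

Let $k=n+1$ and $\Lambda=\diag(3,2I_n)$. Given $\gamma_j\in(0,\frac12]$, set $\lambda_j=(2-3\gamma_j)/(1-\gamma_j)\in[1,2)$. Then $\Gamma_j$ is a positive multiple of $\diag(1,\gamma_jI_n)$.

Any matrices $0\prec C_j\preceq I$ can be realized with this spectrum. Let $m=d-k$. Draw a label equal to $0$ with probability $\frac12$, and to each $j>k$ with probability $\frac1{2m}$. Independently draw uniform signs $\varsigma\in\{\pm1\}^k$ and $\varsigma_0\in\{\pm1\}$, and set
\[
x=\begin{cases}
P^\top(C_j/\lambda_j)^{1/2}\varsigma+\varsigma_0\sqrt{2m\lambda_j}\,e_j&\text{for label }j>k,\\[2pt]
P^\top\big(2\Lambda-\frac1m\sum_{j>k}C_j/\lambda_j\big)^{1/2}\varsigma&\text{for label }0.
\end{cases}
\]
Then $\E x=0$, $\E[xx^\top]=\Sigma$, and $\E[x_j^2x_\parallel x_\parallel^\top]=C_j$. All probabilities are rational, so this is a finite dataset.

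\subsection{The limit of widely separated scales}

Fix an $n\times n$ matrix $V\succ0$. For $k<j<d$, fix increasing numbers $\kappa_j>0$ and arbitrary vectors $v_j\in\R^n$. For small $\epsilon>0$, choose
\[
\gamma_d=\tfrac12,\quad C_d=\begin{pmatrix}1&0\\0&\epsilon^2V\end{pmatrix};\qquad
\gamma_j=\epsilon\kappa_j,\quad C_j=\begin{pmatrix}\epsilon^{3/2}&\epsilon^2v_j^\top\\ \epsilon^2v_j&\epsilon^{5/2}(I+v_jv_j^\top)\end{pmatrix}\quad(j<d).
\]
The last matrix has Schur complement $\epsilon^{5/2}I$, so $0\prec C_j\preceq I$ for all $j$ once $\epsilon$ is small. Introduce coordinates $(p,r,H)$ for the shape, and unknowns $(q_j,b_j,D_j)$ with $D_j$ symmetric, by
\begin{equation}\label{eq:blocks}
M=\begin{pmatrix}p&\epsilon r^\top\\ \epsilon r&\epsilon H\end{pmatrix},\qquad
\Theta_j\Gamma_j=\begin{pmatrix}q_j&\epsilon\gamma_jb_j^\top\\ \epsilon b_j&\epsilon D_j\end{pmatrix}.
\end{equation}
Direction $j$ contributes $(2q_j,(1+\gamma_j)b_j,2D_j)$ to $(p',r',H')$. We drop the subscripts on the unknowns.

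For $j=d$, the three blocks of \eqref{eq:theta}, divided by $1$, $\epsilon$ and $\epsilon^2$, are
\begin{align*}
2pq+2\epsilon^2r^\top b&=1,\\
(\tfrac12pI+\epsilon H)b+qr+\epsilon Dr&=0,\\
HD+DH+\tfrac12(rb^\top+br^\top)&=V.
\end{align*}
At $\epsilon=0$ they give $q=1/(2p)$, $b=-r/p^2$, and $HD+DH=V+rr^\top/p^2$.

For $j<d$, put $q=\epsilon\tilde q$. The blocks, divided by $\epsilon$, $\epsilon^2$ and $\epsilon^2$, are
\begin{align*}
2p\tilde q+2\epsilon r^\top b&=\epsilon^{1/2},\\
(\kappa_jpI+H)b+\tilde qr+Dr&=v_j,\\
HD+DH+\epsilon\kappa_j(rb^\top+br^\top)&=\epsilon^{1/2}(I+v_jv_j^\top).
\end{align*}
At $\epsilon=0$ they give $\tilde q=0$, $D=0$, and $b=(\kappa_jpI+H)^{-1}v_j$.

Both linear systems depend smoothly on $(p,r,H,\epsilon^{1/2})$, and both are invertible at $\epsilon=0$ when $p>0$ and $H\succ0$. Hence the vector field of the shape flow converges in $C^1$ on compact subsets of this domain. In terms of $G=H^2$, the limit is
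\begin{equation}\label{eq:reduced}
p'=\frac1p-p,\qquad
r'=-\Big(1+\frac3{2p^2}\Big)r+\frac1p\Phi_f\Big(\frac G{p^2}\Big),\qquad
G'=2\Big(V+\frac{rr^\top}{p^2}-G\Big).
\end{equation}
Here $f(y)=\sum_{k<j<d}v_j/(\kappa_j+\sqrt y)$. For any $f:(0,\infty)\to\R^n$, we define
\[
\Phi_f(G)=\sum_a\Pi_a(G)\,f(\mu_a(G)),
\]
where $\mu_a(G)$ and $\Pi_a(G)$ are the eigenvalues and spectral projections of $G$.

\begin{proposition}\label{prop}
Let $V\succ0$, and let $f:(0,\infty)\to\R^n$ be any smooth function. Fix a compact set of $(p,r,G)$ on which $p>0$ and $G\succ0$ has simple spectrum. On this set, \eqref{eq:reduced} is a $C^1$ limit of shape vector fields of finite datasets, written in the coordinates \eqref{eq:blocks} with $\epsilon$ arbitrarily small.
\end{proposition}

\begin{proof}
On a compact interval in $(0,\infty)$, take the $C^1$ closure of the span of the functions $(\kappa+\sqrt y)^{-1}$, $\kappa>0$. Differentiating in $\kappa$ shows that it contains all positive powers of $(1+\sqrt y)^{-1}$. It also contains $1=\lim_{\kappa\to\infty}\kappa/(\kappa+\sqrt y)$. By Weierstrass's theorem it is all of $C^1$. Simple eigenvalues and their projections are smooth in $G$, so $C^1$ approximation of $f$ gives $C^1$ approximation of \eqref{eq:reduced}. Choose the $\kappa_j$ and $v_j$ first, and then let $\epsilon\downarrow0$.
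\end{proof}

\section{Realizing prescribed dynamics}\label{app:program}

\subsection{Warm-up: Two latent units}

Take $n=1$ and any $0<V<g_1<\dots<g_N$. Choose $f$ equal to the constant $\frac52\sqrt{g_i-V}$ near each $g_i$. Then $(p,r,G)=(1,\sqrt{g_i-V},g_i)$ is an equilibrium of \eqref{eq:reduced}. Its Jacobian is triangular, with diagonal $(-2,-\frac52,-2)$. These $N$ hyperbolic sinks persist under $C^1$ perturbation, so by Proposition~\ref{prop} they occur for a finite dataset. By \eqref{eq:blocks}, their scale ratios are $\epsilon(\sqrt{g_i}+o(1))$. Since the $g_i$ are arbitrary, this proves Corollary~\ref{cor}(i).

\subsection{Coupling the scales through eigenvectors}

We now prove Theorem~\ref{thm:program}. Let $\one\in\R^n$ be the vector of ones, and set
\[
g_a=n+a,\qquad G_0=\diag(g_1,\dots,g_n),\qquad V=G_0-\one\one^\top\succ0 .
\]
For small $\nu,\delta>0$, define
\[
\psi_a(\zeta)=\tfrac52\zeta+\tfrac94\nu\Big[\alpha_a(\zeta)-\zeta\sum_{b\ne a}\beta_{ab}(\zeta)\Big].
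\]
Choose a smooth $f$ such that, for each $a$ and for $|2\delta\zeta|\le\frac14$,
\begin{equation}\label{eq:f}
f(g_a+2\delta\zeta)=\tfrac52\one+\delta\psi_a(\zeta)e_a+\tfrac94\nu\sum_{b\ne a}(g_a-g_b)\beta_{ab}(\zeta)e_b .
\end{equation}

Magnify a neighborhood of $(1,\one,G_0)$ by writing
\[
p=1+\delta^2\tilde p,\qquad r=\one+\delta y,\qquad G=G_0+\delta X .
\]
As coordinates for $X$, use $\zeta_a=X_{aa}/2$ and $Z_{ab}=X_{ab}-\zeta_a-\zeta_b$ for $a\ne b$. Perturbation theory for simple eigenvalues gives
\begin{gather*}
\mu_a(G)=g_a+2\delta\zeta_a+O(\delta^2),\qquad \Pi_a(G)e_a=e_a+O(\delta),\\
\Pi_a(G)e_b=\frac{\delta X_{ab}}{g_a-g_b}e_a+O(\delta^2)\qquad(b\ne a).
\end{gather*}
Each remainder is the indicated power of $\delta$ times a smooth function of the coordinates and $\delta$. The same expansions hold for $G/p^2=G+O(\delta^2)$. Since $\sum_a\Pi_a=I$, equation \eqref{eq:f} gives
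\[
\Phi_f(G/p^2)=\tfrac52\one+\delta\big(\tfrac52\zeta+\tfrac94\nu\tilde F\big)+O(\delta^2),\qquad
\tilde F_a=F_a(\zeta)+\sum_{b\ne a}\beta_{ab}(\zeta_a)Z_{ab}.
\]
The last equation of \eqref{eq:reduced} becomes $X'=2(y\one^\top+\one y^\top-X)+O(\delta)$. As $\delta\downarrow0$, the system therefore converges in $C^1$ on compact sets to
\[
\tilde p'=-2\tilde p,\qquad Z'=-2Z,\qquad \zeta'=2(y-\zeta),\qquad y'=\tfrac52(\zeta-y)+\tfrac94\nu\tilde F .
\]
Put $z=(5\zeta+4y)/9$ and $w=y-\zeta$, so that $\zeta=z-\frac49w$. The last two equations become
\[
z'=\nu\tilde F,\qquad w'=-\tfrac92w+\tfrac94\nu\tilde F .
\]

\subsection{The slow manifold}

Collect the fast variables as $\omega=(w,Z,\tilde p)$, and note that $\tilde F=F(z)$ when $\omega=0$. Fix a compact box containing $\mathbb B\times\{\|\omega\|\le1\}$ in its interior. Given $\nu$, choose $\delta\le\nu$ small. Then use Proposition~\ref{prop} to choose a dataset with $\epsilon\le\nu\delta$. We can make these choices so that, on the box, the actual shape flow is
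\[
z'=\nu\tilde F+O_{C^1}(\nu^2),\qquad \omega'=-\mathcal D\omega+O_{C^1}(\nu),
\]
where $\mathcal D\succeq2I$ is a fixed diagonal matrix.

We use the global center manifold theorem \citep{vdb} in the following form. If $R=(R_1,R_2)$ is smooth, compactly supported and small enough in $C^1$, then the system $z'=R_1$, $\omega'=-\mathcal D\omega+R_2$ has an invariant $C^1$ graph $\omega=\chi(z)$, with $\|\chi\|_{C^1}=O(\|R\|_{C^1})$.

Apply this after multiplying all terms other than $-\mathcal D\omega$ by a fixed cutoff, supported in the box and equal to one on $\mathbb B\times\{\|\omega\|\le1\}$. We obtain $\|\chi\|_{C^1}=O(\nu)$. Set $\xi=\omega-\chi(z)$. Invariance of the graph gives
\[
\xi'=-\mathcal D\xi+[R_2(z,\omega)-R_2(z,\chi)]-D\chi\,[R_1(z,\omega)-R_1(z,\chi)]=-\mathcal D\xi+O(\nu\|\xi\|),
\]
which proves (a) for small $\nu$. On the graph, $z'=\nu(F(z)+O_{C^1}(\nu))$, which proves (b).

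In \eqref{eq:blocks}, the off-diagonal block of $M$ is $O(\epsilon)$, and the spectra of the diagonal blocks are separated by a gap close to one. The $a$-th smallest eigenvalue of $M$ is therefore
\[
\epsilon\sqrt{\mu_a(G)}+O(\epsilon^2)=\epsilon\sqrt{g_a}+\frac{\epsilon\delta}{\sqrt{g_a}}\big(\zeta_a+O(\delta+\epsilon/\delta)\big).
\]
On the graph, the bracket equals $z_a+O(\nu)$. This proves (c), and Theorem~\ref{thm:program}. \qed

\subsection{Attractors trap approximate orbits}\label{app:trap}

We recall a standard argument \citep[cf.][]{benaim}. Let $\mathcal A$ be an attractor of a flow, and $\mathcal U$ an open neighborhood of it. Choose a compact neighborhood $\mathcal U'$ of $\mathcal A$ in its basin, whose forward orbit has compact closure in $\mathcal U$. For some $u_*$, the flow maps $\mathcal U'$ into its interior at all times in $[u_*,u_*+1]$. Suppose that a path starts in $\mathcal U'$ and follows the flow closely enough on every interval of length at most $u_*+1$. By induction, it returns repeatedly to $\mathcal U'$ and never leaves $\mathcal U$. If its errors tend to zero, the same argument for smaller neighborhoods shows that it converges to $\mathcal A$.

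This has two consequences. First, in Theorem~\ref{thm:program} we have $z'=\nu\hat F(z)+O(\|\xi\|)$, with $\xi$ decaying exponentially. So every attractor of $\hat F$ in the interior of $\mathbb B$ gives an attractor of the full shape flow. Second, finitely many applications of \eqref{eq:track} bound the error of SGD over a time $u_*+1$ by $O(s_0^{-1/2})$. This proves the last assertion of Corollary~\ref{cor}.

\subsection{Arbitrary flows on closed manifolds}

Call a closed invariant $C^1$ submanifold \emph{normally attracting} if there are $r_1>r_0\ge0$ with the following two properties for $u\ge0$. The linearized flow at time $-u$ has norm $O(e^{r_0u})$ on the tangent bundle. At time $u$, it has norm $O(e^{-r_1u})$ on the quotient by the tangent bundle. The persistence theorem \citep{fenichel,hps} states that such a manifold is an attractor, and that every sufficiently $C^1$-close vector field has a normally attracting manifold, which tends to the original one in $C^1$ as the perturbation vanishes.

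To prove Theorem~\ref{thm:universal}, embed $\cN$ smoothly in the interior of a ball in $\R^m$. Let $\pi$ be the nearest-point projection, which is smooth near $\cN$. Extend $F$ to a smooth field $F_1$ on $\R^m$ that equals $F(\pi q)-\kappa_0(q-\pi q)$ near $\cN$. For large $\kappa_0$, the manifold $\cN$ is normally attracting for $F_1$.

Fix $\kappa>1+\sup\|DF_1\|$, with the supremum taken over the ball. Sums of exponentials $e^{l\cdot q}$ are dense in $C^1$ on the ball, because derivatives in $l$ at zero give all monomials. We can thus approximate $F_1$ in $C^1$, as closely as we wish, by
\[
F_2(q)=-\kappa q+\sum_{b=1}^nw_be^{l_b\cdot q},\qquad w_b,l_b\in\R^m .
\]
Then $F_2$ has a normally attracting manifold $\cN_2$ close to $\cN$. Adding terms with $w_b=0$ if necessary, we may assume that the matrix $J$ with rows $l_b^\top$ is injective. Consider the system on $\R^n$ given by
\[
\upsilon'=-\kappa\upsilon+J\sum_bw_be^{\upsilon_b}.
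\]
The subspace $J\R^m$ is invariant and carries the flow of $F_2$. The quotient by this subspace contracts at rate $\kappa>\sup\|DF_2\|$. The normal linearization along $J\cN_2$ is therefore block triangular, and both diagonal blocks contract faster than the tangential rate. So $J\cN_2$ is normally attracting in $\R^n$.

In the coordinates $z_a=e^{\upsilon_a}$, this system is
\[
z_a'=-\kappa z_a\log z_a+\sum_b(l_a\cdot w_b)z_az_b .
\]
It has the form \eqref{eq:class}, once $z\log z$ is modified outside a compact subinterval of $(0,\infty)$. Apply Theorem~\ref{thm:program} to it, with a ball containing $\exp(J\cN_2)$ in its interior. For small $\delta_0$, the field $F_3$ in part (b) has a normally attracting manifold $\cN_3$ that is $C^1$-close to $\exp(J\cN_2)$. By App.~\ref{app:trap}, $\cN_3\times\{0\}$ is an attractor of the shape flow.

Finally, let $J^+$ be a left inverse of $J$, and put $\varpi(z)=\pi(J^+\log z)$. This smooth map restricts to a $C^1$ diffeomorphism from $\exp(J\cN_2)$ to $\cN$, and hence also from $\cN_3$ to $\cN$. Let $\iota:\cN\to\cN_3$ be its inverse. The field $\hat F=(D\varpi\,F_3)\circ\iota$ is $C^1$. As $\delta_0\downarrow0$, it converges in $C^1$ to the projection of $F_2|_{\cN_2}$, which in turn converges to $F$ as $F_2\to F_1$. The required embedding is $(\iota,0)$. \qed

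\subsection{Cycles and chaos}

The van der Pol field $F(z)=(z_2+z_1-z_1^3/3,\,-z_1)$ has the form \eqref{eq:class} with $n=2$. It has a hyperbolic attracting cycle, which persists under $C^1$ perturbation. Theorem~\ref{thm:program} and App.~\ref{app:trap} give a stable periodic orbit of a shape flow with $k=3$. By part (c), the smallest eigenvalue of $M$ is not constant on this orbit when $\delta_0$ is small. By \eqref{eq:trace}, $\tr M^2$ is constant there. Hence the scale ratios are not constant, which proves Corollary~\ref{cor}(ii).

For (iii), apply Theorem~\ref{thm:universal} to the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. This is a transitive Anosov flow, and by structural stability so is the flow of every $C^1$-close field \citep{anosov}. \qed

\end{document}
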